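# Entropies of partitions that detect independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions $I$ of a finite partition of a nonatomic probability space allow the independence of $\mathcal A$ and $\mathcal B$ to be decided from $I(\mathcal A)$, $I(\mathcal B)$, $I(\mathcal A\vee\mathcal B)$ and the numbers of atoms. We prove that a continuous real function has this property exactly when, for each number of atoms, it is a strictly monotone function of Shannon entropy. No symmetry, additivity or inequality is assumed. We also determine, up to boundary points, the joint range of the mutual informations of finitely many continuous additive partition entropies, over pairs in which every atom of one partition meets every atom of the other.

## 1. Introduction

The Shannon entropy of a finite partition $\mathcal A=\langle A_1,\dots,A_n\rangle$ is $S(\mathcal A)=\sum P(A_i)\log\frac1{P(A_i)}$. The function $I=S$ satisfies
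$$I(\mathcal A\vee\mathcal B)=I(\mathcal A)+I(\mathcal B)\tag{1}$$
if and only if $\mathcal A$ and $\mathcal B$ are independent.

The "if" half of this statement is called **additivity**, and Hartley and Rényi entropies share it. Paszkiewicz and Sobieszek [PS] studied it for functions that may depend on the atoms themselves, and not only on their probabilities. They proved that on a nonatomic space every continuous additive partition entropy has the form
$$H(P(A_1),\dots,P(A_n))+\sum_i\mathfrak m(A_i)\log\tfrac1{P(A_i)},$$
where $H$ is a classical additive entropy and $\mathfrak m$ is a signed measure. The discontinuous case is treated in [So].

We ask about the "only if" half: which of these entropies satisfy (1) for independent pairs only? The question still makes sense once equation (1) is dropped. Say that $I$ **detects independence** if some rule, of any kind, decides whether $\mathcal A$ and $\mathcal B$ are independent from the values of $I$ and the numbers of atoms of $\mathcal A$, $\mathcal B$ and $\mathcal A\vee\mathcal B$. Our main result is Theorem 2:

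> *On a nonatomic probability space, a continuous real function of finite partitions detects independence if and only if, for every $n\ge2$, its restriction to partitions with $n$ atoms is a strictly monotone function of Shannon entropy.*

The continuous functions for which (1) is equivalent to independence turn out to be $aS+b\log N$ with $a\ne0$ and $ab\ge0$, where $N$ counts the atoms (Corollary 2). Using several additive entropies at once gives no new test. Finitely many continuous ones detect independence only if $S$ is a linear combination of them, up to a function of $N$ (Corollary 1).

The closest classical result is that of Aczél, Forte and Ng [AFN], who characterise combinations of Shannon and Hartley entropy using symmetry, additivity and subadditivity. Müller and Pastena [MP] derive a continuous version from catalytic majorization, and Li, Chen and Asoodeh [LCA] use variants of subadditivity. Inequalities for Rényi entropies are studied in [LMW]. All of these concern functions of probability vectors.

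For such functions our question is quickly settled by Wilming's solution [W] of the catalytic entropy conjecture of [BEGMW], as Remark 1 explains. That argument is unavailable for general functions of partitions, since two partitions with the same distribution may have different values. Its conclusion is in fact false for them, even for continuous functions with values in $\mathbb R^4$ (Example 2).

The proof of Theorem 2 has three parts.

I. (Propositions 1 and 2.) A continuous real function that detects independence is strictly monotone under transfers of mass from a heavier atom to a lighter one.

II. (Propositions 3 and 4.) Its value on an independent join is determined by its values on the factors and their numbers of atoms. After a change of scale it becomes an additive partition entropy.

III. (Theorem 1.) Starting from the decomposition of [PS], we find the joint range of the differences between the two sides of (1). Up to boundary points, the only constraints are lower bounds given by relative entropies. Only Shannon entropy can exclude the value zero.

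## 2. Basic notions and notation

Fix a nonatomic probability space $(\Omega,\Sigma,P)$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. Partitions are finite and are taken modulo null sets, so all atoms have positive measure. Let $\mathfrak A$ be the set of partitions, $N(\mathcal A)$ the number of atoms of $\mathcal A$, and $\mathfrak A_n=\{\mathcal A:N(\mathcal A)=n\}$. A partition is **uniform** if its atoms have equal measures.

A random variable $X$ with finitely many values generates a partition. We write $I(X)$ for the value of $I$ on it, and $I(X,Y)$ for the value on a join. A function on $\mathfrak A$ is **continuous** if $I(X_k)\to I(X)$ whenever $P(X_k\ne X)\to0$ and $N(X_k)=N(X)$. This is the open-domain continuity of [PS].

A pair $(\mathcal A,\mathcal B)$ is **full** if $N(\mathcal A\vee\mathcal B)=N(\mathcal A)N(\mathcal B)$, that is, if its matrix of joint probabilities has positive entries. Independent pairs are full.

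**Definition 1.** A function $I$ on $\mathfrak A$, with values in any set, **detects independence** if there do not exist an independent pair $(\mathcal A,\mathcal B)$ and a dependent pair $(\mathcal A',\mathcal B')$ such that $(N,I)$ takes the same values at $\mathcal A,\mathcal B,\mathcal A\vee\mathcal B$ as at $\mathcal A',\mathcal B',\mathcal A'\vee\mathcal B'$, respectively.

Only full pairs matter in this definition. The property is preserved when $I$ is composed with injective maps, one for each $\mathfrak A_n$.

**Definition 2.** The **defect** of $I:\mathfrak A\to\mathbb R^k$ is
$$\partial I(\mathcal A,\mathcal B)=I(\mathcal A)+I(\mathcal B)-I(\mathcal A\vee\mathcal B).$$
A real function whose defect vanishes on independent pairs is an **additive partition entropy**. It is **classical** if it depends only on the measures of the atoms, and **counting** if it depends only on their number.

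Thus $\partial S$ is the usual mutual information. Counting entropies are the functions $f(N)$ with $f(nm)=f(n)+f(m)$, and their defects vanish on full pairs. If $I$ is additive and $(X,Y)$ is independent of $(X',Y')$, then
$$\partial I\big((X,X'),(Y,Y')\big)=\partial I(X,Y)+\partial I(X',Y').\tag{2}$$

Let $L(\mathcal A)=\sum_i 1_{A_i}\log\frac1{P(A_i)}$. For a finite signed measure $\nu\ll P$ put
$$L_\nu(\mathcal A)=\int L(\mathcal A)\,d\nu .$$
This is a continuous additive partition entropy, and $L_P=S$. We use the same notation for vector measures.

We rely on the following two theorems.

**Decomposition Theorem** ([PS, Theorem 2]). *Every continuous additive partition entropy can be written uniquely as $H+L_{\mathfrak m}$, where $H$ is a continuous classical additive entropy and $\mathfrak m\ll P$ is a finite signed measure with $\mathfrak m(\Omega)=0$.*

**Catalysis Theorem** ([W, Theorem 2]). *Let $p,p'$ be positive probability vectors of the same length with $S(p)<S(p')$. There is a finite probability vector $q$ such that the entries of $p\otimes q$ can be rearranged into a matrix with marginals $p'$ and $q$.*

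We may take $q$ and the matrix to be positive. Indeed, the positive entries lie in the columns with $q_j>0$, and there are exactly enough of them to fill these columns.

Let $\mathcal E$ be the vector space of continuous additive partition entropies modulo counting entropies. Every full pair defines a linear functional $I\mapsto\partial I(\mathcal A,\mathcal B)$ on $\mathcal E$. The map $\nu\mapsto L_\nu\in\mathcal E$ is injective: if $L_\nu$ is counting, then uniqueness in the Decomposition Theorem gives $\nu=aP$, and hence $a=0$.

We also use four standard facts.

* *Lyapunov's theorem* [Ly]. Let $\mathbf m\ll P$ be an $\mathbb R^k$-valued measure, $E$ an event and $(c_i)$ a finite probability vector. Then $E$ has a partition $(E_i)$ with $(P,\mathbf m)(E_i)=c_i\,(P,\mathbf m)(E)$. We call this a **proportional** division.
* *Yamabe's theorem* [Y]. A path-connected subgroup of $\mathbb R^k$ is a linear subspace.
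* *Hölder's theorem* (see [F]). An Archimedean totally ordered abelian group embeds in $\mathbb R$ as an ordered group.
* *The variational formula for relative entropy* [DV]. For a probability measure $\nu\ll P$, the number $D(\nu\|P)=\int\log\frac{d\nu}{dP}\,d\nu\in[0,\infty]$ vanishes only when $\nu=P$, and
$$-D(\nu\|P)=\inf\Big\{\int\phi\,d\nu:\ \phi\text{ simple},\ \int e^{-\phi}dP\le1\Big\}.\tag{3}$$
The infimum is unchanged if $\le1$ is replaced by $<1$.

Finally, given finitely many partitions, there is an infinite sequence of independent variables, uniform on $[0,1]$, that is independent of their join. To obtain it, construct such a sequence on each atom of the join. A **fresh** variable is a term of this sequence that has not yet been used. Each construction below uses finitely many terms.

## 3. Some preparatory statements

Paths of random variables are always understood to be continuous in probability.

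**Lemma 1.** *Let $X,Y$ take values in a finite set, and let their laws belong to a path-connected set $\Gamma$ of laws. Then $X$ and $Y$ are joined by a path of variables with laws in $\Gamma$, all of which are functions of $X$, $Y$ and two fresh variables.*

*Proof.* Let $\xi,\eta$ be fresh. Applying quantile functions to $\xi$ realises any path of laws by a path $Z_t$, $0\le t\le 1$. Choose it so that $Z_0$ has the law of $X$ and $Z_1$ that of $Y$. The variables equal to $Z_0$ on $\{\eta<t\}$ and to $X$ elsewhere join $X$ to $Z_0$ and have constant law. Join $Z_1$ to $Y$ in the same way. ∎

*In Propositions 1–4, $I:\mathfrak A\to\mathbb R$ is a continuous function that detects independence, and $n,m\ge2$.*

A **transfer** moves a non-null subset of one atom into another atom, in such a way that the donor remains at least as heavy as the receiver. This is the version for sets of the familiar transfers of majorization theory.

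**Proposition 1.** *On each $\mathfrak A_n$, either all transfers strictly increase $I$, or all strictly decrease it.*

*Proof.* We first consider another operation. Let $\mathcal A=\langle A_1,\dots,A_n\rangle$ with $P(A_1)>P(A_2)$, and take sets $V\subset A_1$, $W\subset A_2$ with
$$P(V)=\theta P(A_1),\qquad P(W)=\theta P(A_2),\qquad 0<\theta\le\tfrac12 .$$
The **exchange** of $V$ and $W$ moves $V$ to the second atom and $W$ to the first. Call the resulting partition $\mathcal A'$. Then $S(\mathcal A')>S(\mathcal A)$.

As in [PS, Proposition 2], we absorb the change into an independent factor. Let $C$ consist of $V$, $W$ and a fraction $\theta$ of every other atom, and put $\mathcal C=\langle C,\Omega\setminus C\rangle$. Then $\mathcal C$ is independent of $\mathcal A$, and $\mathcal A'\vee\mathcal C=\mathcal A\vee\mathcal C$. Hence
$$\partial S(\mathcal A',\mathcal C)=S(\mathcal A')-S(\mathcal A)>0,$$
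so $(\mathcal A',\mathcal C)$ is dependent. Since $I$ detects independence, $I(\mathcal A')\ne I(\mathcal A)$.

An exchange is described by the labelled partition $(V,A_1\setminus V,W,A_2\setminus W,A_3,\dots,A_n)$. Its law depends continuously on $(P(A_1),\dots,P(A_n),\theta)$, which ranges over a convex set. By Lemma 1, any two exchanges in $\mathfrak A_n$ are joined by a path of exchanges. So the sign of $I(\mathcal A')-I(\mathcal A)$ depends only on $n$. Suppose it is positive; the other case is symmetric.

Now consider a transfer of $T\subset A_1$ to $A_2$, and write $a=P(A_1)$, $b=P(A_2)$. Assume first that $P(T)<(a-b)/2$. Choose $\theta\in(0,\frac12)$ with $2\theta(1-\theta)(a-b)=P(T)$, and set
$$a'=a-\theta(a-b),\qquad b'=b+\theta(a-b),$$
so that $a'>b'$. Split $T$ into halves $T_1,T_2$ of equal measure. Choose $W\subset A_2$ of measure $\theta b$ and $Q\subset A_1\setminus T$ of measure $\theta b'$. The set $Q$ exists because $b'<(a+b)/2<a-P(T)$. Then
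$$P(T_1\cup Q)=\theta a,\qquad P(T_2\cup W)=\theta a'.$$
We can therefore exchange $T_1\cup Q$ with $W$, obtaining atoms of measures $a',b'$, and then exchange $T_2\cup W$ with $Q$. The net effect is the transfer of $T$, which thus increases $I$.

If $P(T)=(a-b)/2$, transfer the two halves of $T$ in turn. The first step strictly increases $I$. The second is a limit of transfers already treated, so it does not decrease $I$. ∎

After changing the sign of $I$ on some of the sets $\mathfrak A_n$, *we assume that exchanges and transfers increase $I$*.

Let $X$ take each value in $[n]$ with positive probability, and let $1$ be one of its most likely values. For a fresh $\xi$ and $0\le s<1$, define the **lowering**
$$X^s=\begin{cases}1&\text{if }\xi<s,\\ X&\text{otherwise.}\end{cases}$$

**Proposition 2.** *The range $R_n=I(\mathfrak A_n)$ is an interval $(\beta_n,\tau_n]$ with $-\infty\le\beta_n<\tau_n$, and $I=\tau_n$ on all uniform partitions. For every lowering, $s\mapsto I(X^s)$ is a decreasing homeomorphism of $[0,1)$ onto $(\beta_n,I(X)]$. Every value in $R_n$ is attained by a partition independent of any prescribed partition.*

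*Proof.* In a uniform partition, swap sets $V\subset A_1$ and $W\subset A_2$ of the same measure $\theta/n$, where $0<\theta\le\frac12$. This swap is a limit of exchanges. To see this, first move a small set $Z\subset A_2$ with $P(Z\cap W)=\theta P(Z)$ into $A_1$, and then exchange $V\cup(Z\cap W)$ with $W\setminus Z$. So the swap does not decrease $I$. Its inverse is a swap of the same kind, so it preserves $I$.

Any two uniform partitions in $\mathfrak A_n$ are related by finitely many such swaps: correct the first atom, then the second, and so on. Hence $I$ has a constant value $\tau_n$ on them. Every partition can be made uniform by finitely many transfers, so $\tau_n=\max R_n$.

Let $\beta_n=\inf R_n$. Moving part of another atom into a heaviest atom is the inverse of a transfer. It decreases $I$, so the infimum is not attained. It also shows that for each $x>\beta_n$ there is $\mathcal A\in\mathfrak A_n$ with $I(\mathcal A)<x$ whose atom $A_1$ is strictly the heaviest.

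Given $\mathcal B=\langle B_1,\dots,B_n\rangle$, define $\mathcal B'$ by
$$B'_1=B_1\cap A_1,\qquad B'_i=B_i\cup(B_1\cap A_i)\quad(i\ge2).$$
This partition agrees with $\mathcal A$ on $B_1$. If $P(B_1)$ is close enough to $1$, then $I(\mathcal B')<x$ and $B_1'$ is the heaviest atom of $\mathcal B'$. In that case $\mathcal B'$ arises from $\mathcal B$ by transfers, so $I(\mathcal B)<x$. Therefore $I(\mathcal B)\to\beta_n$ as $P(B_1)\to1$.

For $s<s'$, the variable $X^s$ arises from $X^{s'}$ by transfers out of the first atom. Thus $I(X^s)$ is continuous and strictly decreasing, and it tends to $\beta_n$ as $s\to1$. The remaining assertions follow by lowering a variable that is uniform on $[n]$ and is a function of a fresh variable. ∎

**Proposition 3.** *If $\mathcal A\in\mathfrak A_n$ and $\mathcal B\in\mathfrak A_m$ are independent, then $I(\mathcal A\vee\mathcal B)$ depends only on $n$, $m$, $I(\mathcal A)$ and $I(\mathcal B)$.*

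*Proof.* Fix $x\in R_n$ and $y\in R_m$. Consider the full pairs $(X,Y)$ with values in $[n]\times[m]$ such that $I(X)=x$ and $I(Y)=y$. Let $\mathrm{Ind}$ and $\mathrm{Dep}$ be the sets of values $I(X,Y)$ over the independent and the dependent ones, respectively. These sets are disjoint by hypothesis.

We shall prove that $\mathrm{Ind}$ is an interval, that $\mathrm{Dep}$ is a union of at most two intervals, and that $\mathrm{Ind}\subset\overline{\mathrm{Dep}}$. Then $\mathrm{Ind}$ is an interval contained in the finite set $\overline{\mathrm{Dep}}\setminus\mathrm{Dep}$, so it is a single point.

Call a full pair **admissible** if $I(X)\ge x$, $I(Y)\ge y$, and $1$ is a most likely value of each variable. The pairs considered above can be labelled so as to be admissible. Divide the full pairs into **classes** as follows. The independent pairs form one class. The dependent pairs form one more, except when $n=m=2$, where we separate them by the sign of the determinant of the joint matrix.

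**I. Returning to the levels $x,y$.** Let $(X,Y)$ be admissible, and lower $X$ and $Y$ using two fresh variables. By Proposition 2 there are unique $s,t$ with $I(X^s)=x$ and $I(Y^t)=y$. Put $\Lambda(X,Y)=(X^s,Y^t)$. If $I(X)=x$ and $I(Y)=y$, then $\Lambda$ fixes the pair.

Lowering multiplies the joint matrix by a nonnegative triangular matrix with positive diagonal. So $\Lambda$ preserves fullness, the rank and the sign of the determinant, and hence the class.

The map $\Lambda$ is continuous on admissible pairs independent of the two fresh variables. Indeed, if $X_k\to X$, then $I(X_k^{u})\to I(X^{u})$ for each $u$. Strict monotonicity gives $s_k\to s$ for the corresponding parameters, and
$$P(X_k^{s_k}\ne X^s)\le P(X_k\ne X)+|s_k-s| .$$

**II. Raising.** Let $p$ be the law of $X$. Using a fresh variable, define $\widehat X$ as follows. If $X=i$ and $p_i\le1/n$, keep the value. If $p_i>1/n$, keep it with probability $1/(np_i)$, and otherwise choose a value $j$ with probability proportional to $(1/n-p_j)_+$. Then $\widehat X$ is uniform.

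For another fresh $\zeta$ and $0\le u\le1$, let $X_u=\widehat X$ on $\{\zeta<u\}$ and $X_u=X$ elsewhere. The law of $X_u$ is $\big((1-u)p_i+u/n\big)_i$, so $1$ remains a most likely value. If $X$ is uniform, then $X_u=X$. Otherwise, for $u>0$, the variable $X_u$ arises from $X$ by transfers, so $I(X_u)>I(X)$.

Define $Y_u$ in the same way with further fresh variables. After a reordering of the values, the transition matrices are again triangular with positive diagonal. So $(X_u,Y_u)$ is a path of admissible pairs within one class, and it ends at a pair with uniform marginals.

**III. Connectedness.** The positive matrices with uniform marginals form a relatively open convex set of dimension $(n-1)(m-1)$. Exactly one of its points is independent. Its intersection with each class is therefore path-connected. By Proposition 2, every full pair with uniform marginals is admissible.

Step II and Lemma 1 now join any two admissible pairs of the same class by a path of admissible pairs in that class. Apply $\Lambda$ to this path, using two further fresh variables. It follows that each class contributes an interval of values $I(X,Y)$ at the levels $x,y$.

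**IV. Approximation.** Let $(X,Y)$ be independent and admissible, with $I(X)=x$ and $I(Y)=y$. For a small $u>0$, change $X_u$ from $1$ to $2$ on a subset of $\{X_u=1,Y=1\}$, and from $2$ to $1$ on a subset of $\{X_u=2,Y=2\}$. Take both subsets of measure $\varepsilon$, cut out by a fresh variable.

The marginals are unchanged, so the new variable and $Y$ are dependent. For small $\varepsilon$ they form an admissible pair, since either $I(X_u)>x$ or the new variable is uniform. We thus obtain dependent admissible pairs converging to $(X,Y)$. Applying $\Lambda$ shows that $I(X,Y)\in\overline{\mathrm{Dep}}$. ∎

The next step follows the usual construction of an additive scale from an ordered operation.

**Proposition 4.** *There are continuous strictly increasing functions $\chi_n:R_n\to\mathbb R$ such that the function $J$, equal to $\chi_n\circ I$ on $\mathfrak A_n$ and to $0$ on the trivial partition, is a continuous additive partition entropy.*

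*Proof.* Regard the intervals $R_n$ as disjoint. By Propositions 2 and 3, independent joins define an operation $x*y\in R_{nm}$ for all $x\in R_n$ and $y\in R_m$. It is commutative. It is associative because any three values are attained by mutually independent partitions. Also $\tau_n*\tau_m=\tau_{nm}$.

The map $x\mapsto x*y$ is continuous and strictly increasing on $R_n$. To see this, choose $Y$ with $I(Y)=y$, and lower a uniform variable $U$, using fresh variables for both $U$ and the lowering. For $s<s'$, the partition of $(U^s,Y)$ arises from that of $(U^{s'},Y)$ by transfers inside the atoms of $Y$. So $I(U^s,Y)$ is continuous and strictly decreasing in $s$, while $I(U^s)$ parametrises $R_n$.

The semigroup $\bigsqcup_n R_n$ is therefore cancellative, and it embeds in its group of formal differences. Consider the subgroup
$$G=\{[x]-[x']:\ x,x'\in R_n\text{ for some }n\}.$$
Declare $[x]-[x']$ positive when $x>x'$. This does not depend on the representation: if $x*y'=y*x'$ and $x>x'$, then $y*x'>y'*x'$, so $y>y'$. Sums of positive elements are positive. Thus $G$ is a totally ordered abelian group.

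Put $\chi_n(x)=[x]-[\tau_n]$. This map is strictly increasing, and we claim that its image is order-convex in $G$. Suppose that $\chi_n(x)\le g\le0$, where $g=[y]-[y']$ with $y,y'\in R_m$. Then
$$x*y'\le\tau_n*y\le\tau_n*y'.$$
By the intermediate value theorem, $z*y'=\tau_n*y$ for some $z\in[x,\tau_n]$. Hence $g=\chi_n(z)$, which proves the claim.

Every negative $g=[y]-[y']$ satisfies $\chi_m(y)\le g$. So each interval $[g,0]$ with $g<0$ is order-isomorphic to a nondegenerate compact real interval. It follows that $G$ is nontrivial, densely ordered and Dedekind complete. In particular it is Archimedean, and Hölder's theorem identifies it with $\mathbb R$.

Each $\chi_n$ is now an increasing bijection between real intervals, so it is continuous. Finally, $\chi_{nm}(x*y)=\chi_n(x)+\chi_m(y)$. ∎

We turn to the construction of pairs with prescribed defects. The two terms of the Decomposition Theorem need different methods.

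**Lemma 2.** *Let $\mathbf H=(H_1,\dots,H_r)$ consist of continuous classical additive entropies such that $S,H_1,\dots,H_r$ are linearly independent in $\mathcal E$. For all $d>0$ and $h\in\mathbb R^r$ there is a positive joint probability matrix with $\partial S=d$ and $\partial\mathbf H=h$.*

*Proof.* Consider the vectors $(S,\mathbf H)(p')-(S,\mathbf H)(p)$, where $p,p'$ are positive probability vectors of equal length. Taking tensor products and interchanging $p,p'$ shows that they form a subgroup of $\mathbb R^{1+r}$. Moving $p'$ to $p$ along a segment shows that this subgroup is path-connected. By Yamabe's theorem it is a linear subspace.

A nonzero linear form vanishing on this subspace would give a nontrivial combination of $S,H_1,\dots,H_r$ that is counting. So the subspace is all of $\mathbb R^{1+r}$.

Choose $p,p'$ giving the vector $(d,h)$, and take the matrix provided by the Catalysis Theorem. On this matrix, any classical additive entropy $H$ has defect
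$$H(p')+H(q)-H(p\otimes q)=H(p')-H(p).\qquad∎$$

**Lemma 3.** *Let $\mathbf m\ll P$ be an $\mathbb R^k$-valued measure with $\mathbf m(\Omega)=0$, and let $\phi$ be a simple function with $\int e^{-\phi}dP<1$. There is a full pair $(U,U')$ with uniform marginals such that*
$$\partial L_{\mathbf m}(U,U')=\int\phi\,d\mathbf m,\qquad \partial S(U,U')<\int\phi\,dP .$$

*Proof.* Write $\phi=\sum t_i1_{E_i}$, where $(E_i)$ is a partition. Given $\varepsilon>0$ and real numbers $u_i$, divide each $E_i$ proportionally into as many pieces of measure $\varepsilon e^{u_i}$ as possible and at most one smaller remainder. The remainder has measure $\theta_i\varepsilon e^{u_i}$, where $\theta_i$ is the fractional part of $P(E_i)/(\varepsilon e^{u_i})$.

Let $Z$ generate the resulting partition. The mean of $L(Z)$ over $E_i$ is
$$-\log\varepsilon-u_i+\frac{\varepsilon e^{u_i}}{P(E_i)}\,\theta_i\log\frac1{\theta_i}.$$
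The last term is continuous in $u_i$, because $\theta\log\frac1\theta$ vanishes at both $0$ and $1$. It is $O(\varepsilon)$ uniformly for $|u_i-t_i|\le1$. For small $\varepsilon$, the intermediate value theorem therefore gives $u_i=t_i+O(\varepsilon)$ for which the mean is exactly $-\log\varepsilon-t_i$.

Since the division is proportional and $\mathbf m(\Omega)=0$, we get
$$L_{\mathbf m}(Z)=-\int\phi\,d\mathbf m,\qquad S(Z)=-\log\varepsilon-\int\phi\,dP .$$
Moreover, $\varepsilon N(Z)\to\int e^{-\phi}dP<1$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $n=N(Z)$ satisfies $\varepsilon n<1$.

Let $Z$ take its values in $\mathbb Z/n\mathbb Z$. Choose $U$ uniform on this group and independent of $Z$, and put $U'=U+Z$. The pair $(U,U')$ is full, has uniform marginals, and generates the same partition as $(U,Z)$. As $L_{\mathbf m}$ vanishes on uniform partitions,
$$\partial L_{\mathbf m}(U,U')=-L_{\mathbf m}(Z),\qquad \partial S(U,U')=\log n-S(Z)=\log(\varepsilon n)+\int\phi\,dP .\qquad∎$$

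## 4. The main results

We first describe the defects that finitely many additive entropies can have simultaneously.

**Theorem 1.** *Let $I_1,\dots,I_k$ be continuous additive partition entropies on a nonatomic probability space, and let $\mathcal V$ be their span in $\mathcal E$. For a linear functional $\ell$ on $\mathcal V$, consider the inequalities*
$$\ell(L_\nu)\ge-D(\nu\|P)\quad\text{for all probability measures }\nu\ll P\text{ with }L_\nu\in\mathcal V.\tag{4}$$

1. *The defect of every full pair satisfies (4).*
2. *If $\ell$ satisfies all the inequalities (4) strictly, then there is a dependent full pair $(\mathcal A,\mathcal B)$ with $\partial I_j(\mathcal A,\mathcal B)=\ell(I_j)$ for all $j$. It can be chosen together with an independent pair $(\mathcal A',\mathcal B')$ such that $(N,I_1,\dots,I_k)$ takes the same value at $\mathcal A'$ as at $\mathcal A$, and the same value at $\mathcal B'$ as at $\mathcal B$.*

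*Consequently, (4) describes the closure in $\mathcal V^*$ of the set of defects of full pairs.*

*Proof.* For a full pair put $\phi=L(\mathcal A)+L(\mathcal B)-L(\mathcal A\vee\mathcal B)$. Then
$$\int e^{-\phi}dP=\sum_{i,j}P(A_i)P(B_j)=1,\qquad \partial L_\nu(\mathcal A,\mathcal B)=\int\phi\,d\nu .$$
So part 1 follows from (3). We prove part 2 in three steps.

**I.** Let $M$ be the finite-dimensional space of finite signed measures $\nu\ll P$ with $L_\nu\in\mathcal V$. We claim that there is a simple function $\phi$ with
$$\int e^{-\phi}dP<1,\qquad \ell(L_\nu)=\int\phi\,d\nu\quad(\nu\in M).\tag{5}$$
The functionals $\nu\mapsto\int\phi\,d\nu$ with $\int e^{-\phi}dP<1$ form a nonempty convex subset of $M^*$. If the claim fails, separation gives a nonzero $\nu\in M$ such that $\ell(L_\nu)\le\int\phi\,d\nu$ for all these $\phi$.

Taking $\phi=1+t1_E$ and letting $t\to\infty$ shows that $\nu(E)\ge0$ for every event $E$. We may therefore normalise $\nu$ to be a probability measure. Formula (3) then gives $\ell(L_\nu)\le-D(\nu\|P)$, contrary to the hypothesis. This proves the claim.

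**II.** Decompose $I_j=H_j+L_{\mathfrak m_j}$, and put $\mathbf m=(\mathfrak m_1,\dots,\mathfrak m_k)$. Let $\mathcal V'\subset\mathcal E$ be the span of $S,L_{\mathfrak m_1},\dots,L_{\mathfrak m_k}$. The formula $L_\nu\mapsto\int\phi\,d\nu$ defines a linear functional on $\mathcal V'$, which agrees with $\ell$ on $\mathcal V\cap\mathcal V'$ by (5). Use it to extend $\ell$ to $\mathcal V+\mathcal V'$. This space contains every $H_j$.

Choose a subfamily $\mathbf H$ of the $H_j$ such that $(S,\mathbf H)$ is a basis of the span of $S,H_1,\dots,H_k$ in $\mathcal E$. To obtain the required defects, it suffices to find a full pair with
$$\partial S=\int\phi\,dP,\qquad\partial\mathbf H=\ell(\mathbf H),\qquad\partial L_{\mathbf m}=\int\phi\,d\mathbf m.\tag{6}$$

**III.** Take $(U,U')$ from Lemma 3. By Lemma 2 there is a positive probability matrix $(r_{ij})$ with
$$\partial S=\int\phi\,dP-\partial S(U,U')>0,\qquad \partial\mathbf H=\ell(\mathbf H)-\partial\mathbf H(U,U').$$
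Divide every atom of $(U,U')$ proportionally with the weights $r_{ij}$, and collect the pieces with the same index $(i,j)$. This gives a pair $(X,Y)$ with law $(r_{ij})$ that is independent of $(U,U')$. On each of its cells $\mathbf m$ takes the value $r_{ij}\mathbf m(\Omega)=0$.

Let $\mathcal A$ be generated by $(U,X)$ and $\mathcal B$ by $(U',Y)$. This pair is full, and it satisfies (6) by (2). It is dependent because $(X,Y)$ is.

We also have $L_{\mathbf m}(\mathcal A)=L_{\mathbf m}(\mathcal B)=0$. Divide $\Omega$ proportionally with the weights $P(A_i)P(B_j)$. The rows and columns form independent partitions $\mathcal A',\mathcal B'$ with the same laws as $\mathcal A,\mathcal B$, and $L_{\mathbf m}$ vanishes on both. This completes part 2.

For the last assertion, extend $L_\nu\mapsto\nu(\Omega)$, $\nu\in M$, to a linear functional $\ell_1$ on $\mathcal V$. If $\ell$ satisfies (4), then $\ell+\varepsilon\ell_1$ satisfies (4) strictly for every $\varepsilon>0$. ∎

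**Corollary 1.** *For a finite family $\mathbf I=(I_1,\dots,I_k)$ of continuous additive partition entropies, the following are equivalent.*

1. *$\mathbf I$ detects independence.*
2. *Every full pair with $\partial\mathbf I=0$ is independent.*
3. *$S=c_1I_1+\dots+c_kI_k+f(N)$ for some constants $c_j$ and some counting entropy $f(N)$.*

*Proof.* Condition 3 clearly implies the other two. If it fails, then $L_P\notin\mathcal V$, so every $\nu$ occurring in (4) has $D(\nu\|P)>0$. Part 2 of Theorem 1 then applies to $\ell=0$, and the pairs it provides violate conditions 1 and 2. ∎

We can now answer the question of the introduction.

**Theorem 2.** *Let $(\Omega,\Sigma,P)$ be nonatomic and let $I:\mathfrak A\to\mathbb R$ be continuous. Then $I$ detects independence if and only if, for every $n\ge2$, there is a continuous strictly monotone function $\psi_n:(0,\log n]\to\mathbb R$ such that*
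$$I(\mathcal A)=\psi_n(S(\mathcal A))\qquad(\mathcal A\in\mathfrak A_n).$$

*Proof.* If $I$ has this form, then $(N,I)$ determines $S$, so $I$ detects independence.

Conversely, suppose that $I$ detects independence. Make the changes of sign described after Proposition 1, and let $J$ be given by Proposition 4. Then $J$ is a continuous additive partition entropy. It detects independence because each $\chi_n$ is injective.

By Corollary 1, $S=cJ+f(N)$. Here $c\ne0$, since $S$ is not a counting entropy. So on $\mathfrak A_n$,
$$I=\chi_n^{-1}\Big(\frac{S-f(n)}c\Big).\qquad∎$$

When the test is equation (1) itself, the dependence on the number of atoms is determined too.

**Corollary 2.** *Let $I:\mathfrak A\to\mathbb R$ be continuous. Equation (1) holds for all independent pairs and for no other pair if and only if*
$$I=aS+b\log N,\qquad a\ne0,\quad ab\ge0 .$$

*Proof.* These functions have the stated property. Indeed, $\partial S$ and $\partial\log N$ are nonnegative and vanish on independent pairs, and $\partial S$ vanishes on no other pair.

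Conversely, Corollary 1 gives $I=a(S+f(N))$ with $a\ne0$ and $f(N)$ counting. Suppose that $\delta=f(n)-f(n+1)>0$ for some $n\ge1$. Take a $2\times(n+1)$ probability matrix whose only zeros are at $(1,1)$ and $(2,2)$. The defect of $f(N)$ on it is
$$f(2)+f(n+1)-f(2n)=-\delta .$$
If the first row has small enough total mass, the mutual information $d$ of this matrix is less than $\delta$. Combine it, as in (2), with a full pair of mutual information $\delta-d$, which exists by Lemma 2. The result is a dependent pair with $\partial I=0$, a contradiction.

So $f$ is nondecreasing. If $2^j\le n^r<2^{j+1}$, then $jf(2)\le rf(n)\le(j+1)f(2)$. Letting $r\to\infty$ gives $f=c\log$ with $c\ge0$. ∎

Theorem 1 also characterises the entropies $L_\nu$ of finite relative entropy by an inequality.

**Corollary 3.** *The defect of a continuous additive partition entropy $I$ is bounded below on full pairs if and only if*
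$$I=aL_\nu+f(N),$$
*where $a\ge0$, $\nu\ll P$ is a probability measure with $D(\nu\|P)<\infty$, and $f(N)$ is a counting entropy. The infimum of the defect over full pairs is then $-aD(\nu\|P)$.*

*Proof.* If $I$ is counting, take $a=0$ and $\nu=P$. Otherwise apply Theorem 1 to the line $\mathcal V=\mathbb RI$, which contains $L_\nu$ for at most one probability measure $\nu$. If there is none, the defect takes every real value. If $I=aL_\nu$ in $\mathcal E$, the closure of the set of defects is $\{v:v/a\ge-D(\nu\|P)\}$. This set is bounded below exactly when $a>0$ and $D(\nu\|P)<\infty$. ∎

In particular, such an $I$ is subadditive on full pairs exactly when $I=aS+f(N)$ with $a\ge0$. So for functions of partitions, the symmetry axiom is redundant in the continuous form [MP, Corollary 3] of the Aczél–Forte–Ng theorem.

## 5. Final remarks

We close by examining the hypotheses.

**Remark 1.** Suppose that $I$ depends only on the measures of the atoms, with values in any set and with no continuity. Then $I$ detects independence exactly when $S$ is a function of $(N,I)$. Sufficiency is clear. For necessity, let $p,p'$ have equal length, with $I(p)=I(p')$ and $S(p)<S(p')$. Then $I$ cannot distinguish the independent matrix $p\otimes q$ from the dependent rearrangement given by the Catalysis Theorem.

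**Example 1.** Corollary 1 fails for infinite families. The Rényi entropies of orders $2,3,\dots$ determine the power sums of the probabilities of the atoms, and hence the probabilities themselves. So together they detect independence.

No finite subfamily does. On the vectors $(p,1-p)$ these entropies extend smoothly to $p=0$, whereas $S\sim p\log\frac1p$. Thus $S$ is not in their span in $\mathcal E$.

The last example shows that Remark 1 does not extend to general functions of partitions.

**Example 2.** Choose events $E\subset E'$ of measures $\frac14$ and $\frac12$, and let $\mathcal C,\mathcal C'$ be the two-atom partitions they generate. Let $\rho\ge0$ be a continuous function on $\mathfrak A$ that vanishes exactly at $\mathcal C$ and $\mathcal C'$. For instance, take the distance to $\{\mathcal C,\mathcal C'\}$ on $\mathfrak A_2$, and $1$ elsewhere. Define
$$I(\mathcal A)=\rho(\mathcal A)\,\big(1,\ S(\mathcal A),\ S(\mathcal A\vee\mathcal C),\ S(\mathcal A\vee\mathcal C')\big)\in\mathbb R^4 .$$
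This function is continuous. We have $I(\mathcal C)=I(\mathcal C')$ and $S(\mathcal C)\ne S(\mathcal C')$, so $S$ is not a function of $(N,I)$. Nevertheless $I$ detects independence.

To see this, suppose that an independent pair $(\mathcal A,\mathcal B)$ and a dependent pair $(\mathcal A',\mathcal B')$ have the same data in the sense of Definition 1. Both pairs are full. Their joins have at least four atoms, and therefore have the same Shannon entropy. Their mutual informations differ, so we may assume that $S(\mathcal A)\ne S(\mathcal A')$. This forces $\{\mathcal A,\mathcal A'\}=\{\mathcal C,\mathcal C'\}$.

By fullness, neither $\mathcal B$ nor $\mathcal B'$ belongs to $\{\mathcal C,\mathcal C'\}$. The equalities $I(\mathcal B)=I(\mathcal B')$ and $I(\mathcal A\vee\mathcal B)=I(\mathcal A'\vee\mathcal B')$ then show that the three partitions
$$\mathcal A\vee\mathcal B,\qquad\mathcal A'\vee\mathcal B,\qquad\mathcal A\vee\mathcal A'\vee\mathcal B$$
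all have Shannon entropy $S(\mathcal A'\vee\mathcal B')$. The third refines the first two, so all three coincide. Hence $E$ and $E'$ cut every atom of $\mathcal B$ into the same two non-null parts. Since $E\subset E'$, this gives $E=E'$, a contradiction.

Composing $I$ with an injection $\mathbb R^4\to\mathbb R$ gives a real function that detects independence and does not determine $S$ on $\mathfrak A_2$. Thus continuity cannot be dropped from Theorem 2, and for continuous vector-valued functions detection alone does not force $(N,I)$ to determine Shannon entropy.

## References

[AFN] J. Aczél, B. Forte, C. T. Ng, *Why the Shannon and Hartley entropies are 'natural'*, Adv. Appl. Probab. 6 (1974), 131–146.

[BEGMW] P. Boes, J. Eisert, R. Gallego, M. P. Müller, H. Wilming, *Von Neumann entropy from unitarity*, Phys. Rev. Lett. 122 (2019), 210402.

[DV] M. D. Donsker, S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, I*, Comm. Pure Appl. Math. 28 (1975), 1–47.

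[F] L. Fuchs, *Partially Ordered Algebraic Systems*, Pergamon Press, 1963.

[LCA] C. T. Li, J. Chen, S. Asoodeh, *Lossless source coding with marginal distribution constraint*, arXiv:2611.07156.

[LMW] N. Linden, M. Mosonyi, A. Winter, *The structure of Rényi entropic inequalities*, Proc. R. Soc. A 469 (2013), 20120737.

[Ly] A. A. Lyapunov, *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat. 4 (1940), 465–478.

[MP] M. P. Müller, M. Pastena, *A generalization of majorization that characterizes Shannon entropy*, IEEE Trans. Inform. Theory 62 (2016), 1711–1720; arXiv:1507.06900.

[PS] A. Paszkiewicz, T. Sobieszek, *Additive entropies of partitions*, arXiv:1202.4591.

[So] T. Sobieszek, *Noncontinous additive entropies of partitions*, arXiv:1202.4590.

[W] H. Wilming, *Correlations in typicality and an affirmative solution to the exact catalytic entropy conjecture*, Quantum 6 (2022), 858; arXiv:2205.08915.

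[Y] H. Yamabe, *On an arcwise connected subgroup of a Lie group*, Osaka Math. J. 2 (1950), 13–14.
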